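# Path-Dependent TreeSHAP Can Report Any Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree ensembles are usually explained with path-dependent `TreeSHAP`, which approximates Partial Dependence (PD) functions using the sample fractions stored in the trees. Small examples show that this approximation is inconsistent when features are dependent. We determine how much information about the model it retains. If a set of features is independent of the remaining ones, its path-dependent PD function is exact. All other path-dependent PD functions can be prescribed simultaneously, as arbitrary step functions on any bounded region, without changing a single prediction and with all stored fractions correct. We then show that such ensembles arise in training. In the presence of independent noise features, an arbitrarily small uniform change of the regression function makes greedy gradient boosting produce any of these explanations to arbitrary accuracy, at any learning rate. Finally, with one noise feature, fixed tree depth and learning rate one, there is a bounded regression function for which the boosted predictions converge uniformly while the sequence of `TreeSHAP` values is dense in the real line.

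## 1 Introduction

Explanations of tree ensembles are used to justify decisions and to check whether a model relies on a protected attribute. Both uses presume that the explanation says something about the predictions. Partial Dependence (PD) functions (Friedman, 2001) have this property by definition. So do the quantities derived from them, which include PD plots, SHAP values (Lundberg et al., 2020) and the functional decomposition of Hiabu et al. (2023).

Exact algorithms for these quantities are available. Those that are linear in the number of observations, such as the method of Zern et al. (2023), `FastPD` (Liu et al., 2025) and `Woodelf-HD` (Wettenstein et al., 2026a), are exponential in the depth. XGBoost and LightGBM instead use path-dependent TreeSHAP (`TreeSHAP-path`), which rests on an approximation due to Friedman (2001). It remains the most widely used variant and continues to be accelerated and extended (Muschalik et al., 2024; Wettenstein et al., 2026b).

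The approximation is known to be imperfect. It does not compute conditional expectations (Amoukou et al., 2022; Van den Broeck et al., 2022). Closest to our work, Filom et al. (2023) give two trees with equal predictions and different feature rankings. Liu et al. (2025, Proposition 3.1) give a similar pair and prove inconsistency for the population SHAP value. For a single tree, however, the error is bounded in terms of the range of the predictions. These examples are therefore compatible with the view that `TreeSHAP-path` is a biased but informative summary, particularly for ensembles produced by ordinary training.

A separate literature manipulates explanations by changing the model away from the data (Slack et al., 2020; Anders et al., 2020) or by biasing the background sample (Laberge et al., 2023). We use neither device.

### 1.1 Contribution

We prove three results, summarized in Table 1.

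First, we characterize what the predictions of an ensemble determine about its path-dependent explanation. Each path-dependent PD function is either exact or arbitrary. For example, if no group of features is independent of the rest, `TreeSHAP-path` can assign the whole prediction to a feature on which the model does not depend.

Second, we show that nobody has to edit the trees. Every piecewise constant regression function is uniformly close to one for which gradient boosting, started from zero, produces the prescribed explanation.

Third, we show that in fixed dimension a single deterministic boosting run can come arbitrarily close to every explanation while its predictions converge.

**Table 1.** Results on path-dependent explanations. In every row the stored fractions are correct.

| Result | Origin of the trees | Predictions | Explanation |
|---|---|---|---|
| Filom et al.; Liu et al. | two given trees | identical | two different values |
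| Theorem 2.2 | any ensemble, with trees added | identical everywhere | arbitrary |
| Theorem 3.1 | greedy boosting, any learning rate | within $\varepsilon$ everywhere | arbitrary up to $\varepsilon$ |
| Theorem 3.2 | one greedy run in fixed dimension | converge uniformly | dense |

Section 2 introduces path-dependent explanations and gives the characterization. Section 3 treats boosting. The proofs of the theorems are in the Appendix.

### 1.2 Notation

We write $[d]=\{1,\dots,d\}$ and $\overline S=[d]\setminus S$, and $x_S$ collects the coordinates of $x$ in $S$. Throughout, $d\ge2$ and $X$ has a law $P$ on $\mathbb R^d$ with a positive density. A *box* is a nonempty product of intervals $\{a_k\le x_k<b_k\}$, where infinite endpoints are allowed. Its projection to the coordinates in $S$ carries the subscript $S$. A *split* cuts a box into two boxes according to whether $x_k<t$. A *step function* is a finite linear combination of indicators of boxes. An *ensemble* is a finite sum of trees.

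## 2 Motivation: Path-Dependent Explanations

The PD functions, functional components and SHAP values of a model $m$ are

$$
v_S(x_S)=\mathbb E[m(x_S,X_{\overline S})],\qquad
m_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}v_{S'},\qquad
\phi_k=\sum_{S\ni k}\frac{m_S}{|S|}. \tag{1}
$$

The path-dependent approximation of $v_S$ descends each tree. It follows $x$ at splits on features in $S$. At all other splits it averages the two children according to their probabilities.

To write this out, let a *path* $\pi$ be a sequence of boxes $\mathbb R^d=B_0\supset B_1\supset\dots\supset B_r$, where $B_i$ arises from $B_{i-1}$ by a split on feature $k_i$. Put

$$
q_{\overline S}(\pi)=\prod_{i:\,k_i\notin S}\frac{P(B_i)}{P(B_{i-1})}.
$$

Consider a tree of shape $\tau$ that predicts the function $h$. If its leaves $R$ are reached by the paths $\pi_R$, then

$$
\tilde v_S(h;\tau)(x_S)=\sum_{R}h(R)\,\mathbb 1(x_S\in R_S)\,q_{\overline S}(\pi_R). \tag{2}
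$$

For an ensemble, $\tilde v_S$ is the sum of (2) over the trees. Substituting $\tilde v_S$ into (1) gives the path-dependent components $\tilde m_S$ and the `TreeSHAP-path` values $\tilde\phi_k$. We use the true probabilities in (2), so none of the effects below is a sampling error.

Two properties of (2) are used repeatedly.

* **(F1)** It is a weighted average of the leaf values, with weights that depend only on $\tau$, $S$ and $x_S$.
* **(F2)** It does not change when a leaf is split into two leaves with the same value.

**Example 2.1 (Blaming an unused feature).** Let $X$ be standard bivariate Gaussian with correlation $0.3$. Let $H_k=\pm1$ be the sign of $x_k$, and let $r=\mathbb E[H_1H_2]\approx0.19$. Consider two trees. The first splits on $x_1$ and then on $x_2$, and predicts $H_1-(2/r)H_2$. The second is a stump that predicts $(2/r)H_2$. Their sum is $m=H_1$, so $\phi_1=H_1$ and $\phi_2=0$. Since $\mathbb E[H_2\mid H_1]=rH_1$, we have

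$$
\tilde v_\emptyset=0,\qquad \tilde v_1=-H_1,\qquad \tilde v_2=0,\qquad \tilde v_{1,2}=H_1 .
$$

Hence $\tilde\phi_1=0$ and $\tilde\phi_2=H_1$ at every point. The two attributions have been exchanged.

### 2.1 What Does the Model Determine?

Call $S\subseteq[d]$ *decoupled* if $X_S$ and $X_{\overline S}$ are independent, and *coupled* otherwise. The sets $\emptyset$ and $[d]$ are decoupled.

Let $[\pi]$ be the tree that performs the splits of $\pi$ and predicts the indicator of its last box. A *swap* is an ensemble $c[\pi^+]-c[\pi^-]$ whose two paths end in the same box. It predicts zero everywhere.

**Theorem 2.2 (Exact or arbitrary).** *Let $\mathcal E$ be an ensemble that predicts $m$.*

1. *If $S$ is decoupled, then $\tilde v_S=v_S$.*
2. *Choose any $M\in\mathbb R$ and any step functions $g_S$ on $\mathbb R^S$, one for each coupled $S$. One can add finitely many swaps of depth at most $3d$ to $\mathcal E$ so that $\tilde v_S=g_S$ on $(-\infty,M)^S$ for all coupled $S$ simultaneously.*
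3. *If $P$ is Gaussian and only $\emptyset$ and $[d]$ are decoupled, then with deeper swaps these equalities can be obtained on all of $\mathbb R^S$.*

The strength of the dependence plays no role in this statement. The theorem applies to every explanation computed from the functions $\tilde v_S$, including path-dependent PD plots, Banzhaf values and interaction indices. For SHAP it has the following consequences.

**Corollary 2.3.** *Suppose that only $\emptyset$ and $[d]$ are decoupled. Let $m$ be a step function, $\mu=\mathbb E[m(X)]$ and $M\in\mathbb R$. Each of the following is achieved by some ensemble that predicts $m$ everywhere.*

1. *The path-dependent components agree on $(-\infty,M)^d$ with any given decomposition $m=\mu+\sum_{S\ne\emptyset}f_S(x_S)$ into step functions.*
2. *If $m$ does not depend on $x_j$, then $\tilde\phi_j=m-\mu$ and $\tilde\phi_k=0$ for all $k\neq j$, on $(-\infty,M)^d$.*
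3. *At finitely many points $x^{(i)}$, no two of which agree in any coordinate, $\tilde\phi_k(x^{(i)})=\psi_{ik}$ for any given numbers with $\sum_k\psi_{ik}=m(x^{(i)})-\mu$.*

*For Gaussian $P$, the first two statements hold on all of $\mathbb R^d$.*

*Proof.* For (1), take $g_S=\mu+\sum_{\emptyset\ne S'\subseteq S}f_{S'}$. For (2), apply (1) with $f_{[d]}=d(m-\mu)$, with $f_{[d]\setminus\{j\}}=-(d-1)(m-\mu)$, and with all other $f_S$ equal to zero. For (3), take $M$ large and choose $g_S$ with $g_S(x^{(i)}_S)=\mu+\sum_{k\in S}\psi_{ik}$. $\square$

The purpose of (1) is to select one of the many functional decompositions of $m$. By Corollary 2.3, its path-dependent version fixes only the intercept.

## 3 Explanations Produced by Boosting

The swaps in Theorem 2.2 are pairs of trees that cancel, and a greedy learner has no apparent reason to build them. We now show that training offers no protection.

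We consider least-squares gradient boosting (Friedman, 2001) without any subsampling. Let $f$ be the regression function and let $r$ be the current residual, that is, $f$ minus the current prediction. The *gain* of a split at a node is the variance, within that node, of the conditional mean of $r$ given the side of the split. In each round a tree of depth $D$ is grown by choosing a split of maximal gain at every node. Ties may be broken arbitrarily. Each leaf receives the conditional mean of $r$, multiplied by the learning rate $\eta$. We write $F^T$, $\tilde v^T$ and $\tilde\phi^T$ for the predictions and explanations after $T$ rounds.

Besides $X$, the learner sees noise features $Z$ that are independent of $X$.

### 3.1 Small Changes to the Labels

In our first result the splits on $X$ come from a finite candidate set $\mathcal C$, as in histogram-based implementations. The noise features are independent fair bits, and the learner may split on any of them.

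**Theorem 3.1 (Boosting reaches every explanation).** *Let $m$ be a step function and $M\in\mathbb R$. Choose any step functions $g_S$ for the coupled sets $S$, and let $g_S$ be the PD function of $m$ for the decoupled ones. There is a finite set of splits $\mathcal C_0$ with the following property.*

*For every finite $\mathcal C\supseteq\mathcal C_0$, depth $D\ge|\mathcal C|+7$, learning rate $\eta\in(0,1]$, accuracy $\varepsilon>0$ and $\kappa\in\mathbb N$, there are $d',T_*\in\mathbb N$ and a function $f$ on $\mathbb R^d\times\{\pm1\}^{d'}$ such that:*

1. *$|f(x,z)-m(x)|<\varepsilon$ everywhere.*
2. *If boosting is applied to $f$ from the empty ensemble and $T_*\le T\le\kappa T_*$, then $|F^T-m|<\varepsilon$ everywhere and*
$$
\big|\tilde v^T_{S\cup N}(x_S,z_N)-g_S(x_S)\big|<\varepsilon
$$
*for all $S\subseteq[d]$, all sets $N$ of noise features, all $x\in(-\infty,M)^d$ and all $z$.*
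3. *Suppose that gains, leaf values and node probabilities are computed from $n$ iid observations of $(X,Z,Y)$, where $\mathbb E|Y|<\infty$ and $\mathbb E[Y\mid X,Z]=f$. Then (2) holds with probability tending to one as $n\to\infty$.*

The exact PD functions of $F^T$ are within $\varepsilon$ of those of $m$, and its exact SHAP values are within $2\varepsilon$. The same holds for the `FastPD` estimates on any background sample. The change in the explanation is thus caused entirely by the path-dependent approximation.

The proof places the two halves of a swap in different branches of one tree, with noise bits deciding which branch is taken. The halves then no longer cancel, so the learner has something to fit. We repeat this many times with small amplitudes. The contributions to the predictions have varying signs and nearly cancel, whereas the contributions to the explanation add up.

### 3.2 A Single Run in Fixed Dimension

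In Theorem 3.1 the dimension and the function $f$ depend on the desired explanation. The next result removes both dependencies. Here all thresholds are allowed.

**Theorem 3.2 (Convergent predictions with dense explanations).** *Suppose that $X_1,\dots,X_d$ are not mutually independent, and let $Z$ be a single noise feature, uniform on $[0,1)$. Let $D\ge3d+3$ and $\eta=1$. Start boosting from any ensemble on $\mathbb R^d$, possibly the empty one, and call its prediction $m$. For every $\varepsilon>0$ there is a function $f$ with $|f-m|\le\varepsilon$ everywhere such that:*

1. *$F^T\to f$ uniformly. For all $T$ and all $S\subseteq[d]$, the PD function $v_S$ of $F^T$ equals that of $m$.*
2. *Every family of continuous functions $(g_S)$, indexed by the coupled sets, is a locally uniform limit of a subsequence of $(\tilde v^T_S)$.*
3. *For almost every $z$, every $x\in\mathbb R^d$ and every $k\in[d]$, the sequence $\tilde\phi_k^T(x,z)$ is dense in $\mathbb R$.*

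Thus `TreeSHAP-path` need not converge to anything, even with unlimited noise-free data and uniformly convergent predictions. The stopping time alone can decide the sign and the size of an attribution.

## 4 Discussion

Under dependence, no bound on the error of `TreeSHAP-path` can be stated in terms of the predictions and the feature distribution alone. This matters for audits. An auditor may verify all predictions and all node probabilities, and may even confirm that standard boosting reproduces the ensemble. By Theorems 2.2 and 3.1, these checks do not validate the explanation. Exact methods such as `FastPD` depend on the ensemble only through its predictions and are not affected.

Our results describe what is possible, and they do not measure the error on typical datasets. Theorem 2.2 may require large leaf values. Theorem 3.1 requires many noise features and trees deep enough to exhaust the candidate splits. Theorem 3.2 uses learning rate one and an irregular regression function. We do not know whether it extends to smaller learning rates, or whether noise features can be avoided. It would also be useful to find smoothness conditions on $f$ under which the explanations of a boosting run stay bounded.

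## References

Abbe, E., E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj (2021). The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*.

Amoukou, S. I., T. Salaün, and N. Brunel (2022). Accurate Shapley values for explaining tree-based models. *AISTATS*.

Anders, C., P. Pasliev, A.-K. Dombrowski, K.-R. Müller, and P. Kessel (2020). Fairwashing explanations with off-manifold detergent. *ICML*.

Fayyad, U. and K. Irani (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning* 8.

Filom, K., A. Miroshnikov, K. Kotsiopoulos, and A. Ravi Kannan (2023). On marginal feature attributions of tree-based models. arXiv:2302.08434.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics* 29.

Hiabu, M., J. T. Meyer, and M. N. Wright (2023). Unifying local and global model explanations by functional decomposition of low dimensional structures. *AISTATS*.

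Kahane, J.-P. (1985). *Some Random Series of Functions*. Cambridge University Press.

Laberge, G., U. Aïvodji, S. Hara, M. Marchand, and F. Khomh (2023). Fool SHAP with stealthily biased sampling. *ICLR*.

Liu, J., T. Steensgaard, M. N. Wright, N. Pfister, and M. Hiabu (2025). Fast estimation of partial dependence functions using trees. arXiv:2410.13448.

Lundberg, S. M., et al. (2020). From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence* 2.

Muschalik, M., F. Fumagalli, B. Hammer, and E. Hüllermeier (2024). Beyond TreeSHAP: Efficient computation of any-order Shapley interactions for tree ensembles. *AAAI*.

Nisan, N. and A. Wigderson (1994). Hardness vs randomness. *Journal of Computer and System Sciences* 49.

Slack, D., S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju (2020). Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. *AIES*.

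Van den Broeck, G., A. Lykov, M. Schleich, and D. Suciu (2022). On the tractability of SHAP explanations. *Journal of Artificial Intelligence Research* 74.

Wettenstein, R., A. Nadel, and U. Boker (2026a). WOODELF-HD: Efficient background SHAP for high-depth decision trees. arXiv:2604.10569.

Wettenstein, R., R. Mitchell, and P. Yu (2026b). Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.

Zern, A., K. Broelemann, and G. Kasneci (2023). Interventional SHAP values and interaction values for piecewise linear regression trees. *AAAI*.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 2.2

**Part 1.** If $S$ is decoupled, then $P(B)=P(X_S\in B_S)P(X_{\overline S}\in B_{\overline S})$ for every box $B$. The product defining $q_{\overline S}(\pi_R)$ therefore telescopes to $P(X_{\overline S}\in R_{\overline S})$, and (2) is the PD function of the tree.

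**Part 2.** Fix a coupled set $S$. Upper orthants determine a law, so there are $A_0=\prod_{k\in S}[a_k,\infty)$ and $B=\prod_{k\notin S}[b_k,\infty)$ with $\nu(A_0)\neq0$, where

$$
\nu(A)=P(A\times B)-P(X_S\in A)\,P(X_{\overline S}\in B).
$$

Let $C=\prod_{k\in S}C_k$ be any of the $2^{|S|}$ orthants with corner $a$. Each factor $\mathbb 1(x_k\ge a_k)$ of $\mathbb 1_{A_0}$ equals $\mathbb 1_{C_k}$ or $1-\mathbb 1_{C_k}$. Expanding the product writes $\mathbb 1_{A_0}$ as a linear combination of indicators of boxes obtained by dropping constraints from $C$. One of these boxes, say $A\supseteq C$, has $\nu(A)\ne0$.

Let $Q\subseteq C$ be a box and put $R=Q\times\prod_{k\notin S}[\max(b_k,M),\infty)$. Let $\pi^+$ impose first the constraints of $A$ and then those of $B$. Let $\pi^-$ impose them in the opposite order. Both paths then continue from $A\times B$ to $R$ in the same way, using at most $3d$ splits in total. If $\lambda>0$ is the factor contributed by the common part, then

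$$
q_{\overline S}(\pi^+)-q_{\overline S}(\pi^-)
=\lambda\left(\frac{P(A\times B)}{P(X_S\in A)}-P(X_{\overline S}\in B)\right)
=\frac{\lambda\,\nu(A)}{P(X_S\in A)}\ne0 .
$$

Hence a multiple of $[\pi^+]-[\pi^-]$ has $\tilde v_S=\mathbb 1_Q$. For every $S'$, its function $\tilde v_{S'}$ is a multiple of $\mathbb 1_{R_{S'}}$. This vanishes on $(-\infty,M)^{S'}$ unless $S'\subseteq S$.

Every step function on $\mathbb R^S$ is a linear combination of such indicators $\mathbb 1_Q$. Treat the coupled sets in order of decreasing size. When $S$ is reached, add swaps that correct the current step function $\tilde v_S$ to $g_S$. No set treated earlier is contained in $S$, so the earlier equalities are preserved.

We record for later use that these swaps need only the splits of $\mathcal E$, those of the $g_S$, and those at the thresholds $a_k$, $b_k$ and $M$.

**Part 3.** Let $R$ be a box with no side equal to $\mathbb R$. Reflecting coordinates preserves Gaussianity, so we may assume $R\subseteq O(c^0)$ for some $c^0$, where $O(c)=\prod_k(-\infty,c_k)$. The function $\Lambda(c)=\log P(O(c))$ is real analytic.

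Join $i$ and $j$ by an edge if $\partial_i\partial_j\Lambda\not\equiv0$. This graph is connected, since otherwise the distribution function would factorize and a nontrivial set would be decoupled. Choose a spanning tree with edges $(i_l,j_l)$, $l\in[d-1]$. By analyticity, there is an open cube in $\{c>c^0\}$ on which none of the corresponding mixed derivatives vanishes. Within this cube choose points $c^1,\dots,c^d$ such that $c^{l+1}$ arises from $c^l$ by lowering coordinates $i_l$ and $j_l$ by a small $\gamma>0$.

Consider the paths that reach $O(c^1)$ in a fixed way, pass through every $O(c^l)$, and go from $O(c^d)$ to $R$ in a fixed way. Between $O(c^l)$ and $O(c^{l+1})$ they make three splits: they lower coordinate $i_l$ by some $y_l\in(0,\gamma)$, then coordinate $j_l$ by $\gamma$, and then coordinate $i_l$ by $\gamma-y_l$.

Let $u_l$ be the probability ratio of the middle split. The derivative of $\log u_l$ in $y_l$ is an integral of $\partial_{i_l}\partial_{j_l}\Lambda$ and is nonzero. Thus $(u_1,\dots,u_{d-1})$ ranges over an open set. The product of the other two ratios is a constant divided by $u_l$. Consequently,

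$$
q_{\overline S}(\pi)=C_S\prod_{l=1}^{d-1}u_l^{\,\mathbb 1(j_l\notin S)-\mathbb 1(i_l\notin S)}
$$

with constants $C_S>0$.

The differences of $\mathbb 1_{\overline S}$ along a spanning tree determine it up to an additive constant. The sets $S\ne\emptyset,[d]$ therefore give distinct nonconstant monomials, and no nontrivial linear combination of them is constant. It follows that the vectors $\big(q_{\overline S}(\pi^+)-q_{\overline S}(\pi^-)\big)_{S\ne\emptyset,[d]}$ span $\mathbb R^{2^d-2}$.

So for each such $S$, some sum of swaps has $\tilde v_S=\mathbb 1_{R_S}$ and $\tilde v_{S'}=0$ for all $S'\neq S$. As $R$ varies, these indicators span all step functions on $\mathbb R^S$. $\square$

### A.2 Prescribing the Greedy Splits

**Lemma A.1.** *Let $\tau$ be a tree shape on $\mathbb R^d$ and let $\beta>0$. There is a function $s$, constant on the leaves of $\tau$ and with $\mathbb E[s(X)]=0$, that has the following property. If $r=\mathrm{const}\pm s+u$ with $\|u\|_\infty\le\beta$, then at every inner node the split of $\tau$ is the unique split of maximal gain, and its gain is at least one.*

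*Proof.* Let $D_0$ be the depth of $\tau$. Let $\mu$ be the smallest conditional probability of a child given its parent. For large $K$, let $s$ be the centered version of

$$
\sum_{B\text{ inner node}}K^{D_0-\operatorname{depth}(B)}\,\mathbb 1_{\text{left child of }B}.
$$

Consider an inner node with left child $H$. After subtracting a constant and dividing by a number of modulus at least $K$, the residual on this node is $\mathbb 1_H+u'$ with $|u'|\le\gamma=(\beta+2)/K$.

Maximizing the gain means minimizing the mean squared error of a two-valued fit. The split $H$ has error at most $\gamma^2$. Take any split that does at least as well. Both $H$ and its complement contain a point at which the error of this fit is at most $\gamma/\sqrt\mu$ in modulus. So one fitted value is within $\gamma(1+\mu^{-1/2})$ of $1$, and the other is within the same distance of $0$.

For large $K$, the residual is strictly closer to the first value throughout $H$, and strictly closer to the second elsewhere. Reassigning the two values according to $H$ would therefore strictly reduce the error, unless the two partitions agree almost surely. As the density is positive, the splits coincide. The gain is at least $K^2\mu(1-\mu)(1-2\gamma)^2\ge1$. $\square$

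Consider a swap $c[\pi^+]-c[\pi^-]$ that ends in $R$, and denote its path-dependent PD functions by $w_S$. Put $h=c(\mathbb 1_R-P(R))$, so that $\mathbb E[h(X)]=0$. If the shapes $\tau^\pm$ contain the paths $\pi^\pm$, then (F1) and (F2) give

$$
\tilde v_S(h;\tau^+)-\tilde v_S(h;\tau^-)=w_S. \tag{3}
$$

### A.3 Proof of Theorem 3.1

The construction uses three familiar devices. Nested products of bits guide a greedy learner, as in the staircase functions of Abbe et al. (2021). Lines over a finite field give sets with small intersections (Nisan and Wigderson, 1994). Random signs give polynomials with a small supremum (Kahane, 1985).

**Step 1: Preparation.** Let $\mathcal C_0$ contain the splits of $m$, those of the $g_S$, and those at the thresholds $a_k,b_k,M$ of Section A.1. The splits in $\mathcal C$ cut $\mathbb R^d$ into *cells*. Let $\mu_0\le1/2$ be the smallest probability of a cell. Call a shape *full* if its leaves are cells. A branch contains at most $|\mathcal C|$ splits on $X$.

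The gain of a split is the square of a linear form in the residual, which we call its *contrast*. Different splits of a box have non-proportional contrasts. We can therefore choose $m'$, constant on cells and within $\varepsilon/2$ of $m$, that has a unique best split of positive gain in every box with more than one cell. Let $\tau_0$ be the resulting full greedy shape.

Apply Theorem 2.2(2) to the tree of shape $\tau_0$ that predicts $m'$. This gives $L\ge1$ swaps, all with splits in $\mathcal C$. Append $\kappa L$ swaps with coefficient zero. For the $l$-th swap, take $h_l$, $w_{l,S}$ and full shapes $\tau_l^\pm$ as in (3). Put $K=2+\max_l\|h_l\|_\infty$.

Let $s_l^\pm$ be given by Lemma A.1 for $\tau_l^\pm$ and $\beta=K$. Change each $s_l^\pm$ generically on the cells, by less than one and keeping it centered. This ensures that for all signs $\sigma,\omega$, the function

$$
\Gamma_l(\sigma,\omega,x)=\omega\big(K+s_l^\sigma(x)\big)+\sigma h_l(x)
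$$

has nonzero contrast for every split of every box. Note that

$$
\Gamma_l=\omega\Big(K+\frac{s_l^++s_l^-}{2}\Big)+\sigma\omega\,\frac{s_l^+-s_l^-}{2}+\sigma h_l . \tag{4}
$$

The remaining parameters are chosen in this order: a small $\varepsilon_1\in(0,1)$, a small $\theta\in(0,1/64)$, and a large prime $p$. Constants in $O(\cdot)$ do not depend on them.

We need an amplitude $a\in[a_*,(1+\varepsilon_1)a_*]$, where $a_*=2/(\eta p^2)$, such that

$$
\text{every contrast of }(1-\eta)^tm'+a\Gamma_l(\sigma,\omega,\cdot)\text{ has modulus at least }c\,a\quad\text{for all }t\ge0. \tag{5}
$$

Here $c>0$ may depend on $\varepsilon_1$ but not on $p$. Each contrast has the form $\beta\,(a-(1-\eta)^t\alpha)$ for one of finitely many pairs $(\alpha,\beta)$ with $\beta\neq0$. The number of zeros $(1-\eta)^t\alpha$ in $[a_*/2,3a_*]$ is bounded independently of $p$. So some admissible $a$ has distance at least a constant times $\varepsilon_1a_*$ from all zeros, which gives (5). We require $4\theta<c$.

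**Step 2: The regression function.** For each $l$, introduce bits $V_{l,k,y}$ with $k\in[5]$ and $y\in\mathbb F_p$. A *gadget* is a triple $(l,y_0,y_1)$ with $y_0,y_1\in\mathbb F_p$. It uses the bits $V_k=V_{l,k,y_0+ky_1}$, together with bits $U,W_1,\dots,W_D$ that belong to it alone. Two gadgets share at most one bit, and a shared bit has the same position $k$ in both.

Number the gadgets $j=1,\dots,(\kappa+1)Lp^2$ in order of increasing $l$. Choose strictly decreasing numbers $\theta_j\in((1-\eta\mu_0)\theta,\theta]$. With signs $\xi_j,\xi_j'$, put

$$
\sigma_j=\xi_jV_1V_2V_4,\qquad \omega_j=\xi_j'V_3V_4V_5,
$$

$$
G_j=\theta_jU+\theta\sum_{k=1}^5 2^kUV_1\cdots V_k+4\theta\sum_{k=1}^{D}UV_1\cdots V_5W_1\cdots W_k+\Gamma_l(\sigma_j,\omega_j,x).
$$

We choose the signs so that, for each $l$, each initial segment of its gadgets and all values of the bits,

$$
\Big|\sum_j\sigma_j\Big|,\quad\Big|\sum_j\omega_j\Big|,\quad\Big|\sum_j\sigma_j\omega_j\Big|\;\le\;4p^{3/2}. \tag{6}
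$$

Such signs exist. For fixed $l$ and independent random signs, Hoeffding's inequality bounds the probability of failure by $6p^22^{5p}e^{-8p}<1$.

Define $f=m'+a\sum_jG_j$. By (4) and (6), $\|f-m'\|_\infty=O(\theta+p^{-1/2})$. This proves statement 1.

**Step 3: The form of every tree.** Number the rounds $t=0,1,\dots$. We claim that the residual before round $t$ is

$$
(1-\eta)^tm'+a\sum_jG_j^t. \tag{7}
$$

Here $G_j^t=G_j$ for $x$ outside a union of cells $A_j$. On $A_j$, the terms of $G_j$ without $W_2$ are multiplied by $1-\eta$. The terms with $W_2$ are multiplied by factors that depend only on $x$ and on the gadget's bits $U,V_1,\dots,V_5$. Call gadget $j$ *untouched* if $A_j=\emptyset$. We prove (7) by induction for as long as an untouched gadget exists.

First consider a node at which only bits of gadget $j$ have been fixed, and let $i\ne j$. Each of $\sigma_i$, $\omega_i$ and $\sigma_i\omega_i$ contains at least three bits, of which at most one is fixed. Hence every term of $G_i^t$, apart from those in $U$ and $UV_1$, contains two free bits on which its coefficient does not depend. Such a term has mean zero even after one further split. It follows that gadget $i$ has mean zero on the node and affects only the split on its own bit $U$. That split has gain at most $(a\theta)^2$ if the bit $V_1$ of gadget $j$ is free, and at most $(3a\theta)^2$ otherwise.

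Now follow a branch from the root. It passes through four phases.

(a) Before any bit is fixed, the node is a box $A$. The only bits with positive gain are the bits $U$. The gain for gadget $i$ is $(a\theta_i)^2$ if $A_i\cap A=\emptyset$, and at most $(a\theta(1-\eta\mu_0))^2$ otherwise. After at most $|\mathcal C|$ splits on $X$, the branch therefore splits on the bit $U$ of a gadget $j$ with $A_j\cap A=\emptyset$. Below this node, gadget $j$ has its original form.

(b) Suppose that $V_k$ is the first free bit among $V_1,\dots,V_5$ of gadget $j$. Its contrast, divided by $a$, is the sum of two numbers. The first is an odd multiple of $2^k\theta$ of modulus at most $62\theta$. The second comes from $\Gamma_l$ and belongs to a finite set that does not depend on $\theta$ or $p$. For small $\theta$, the sum has modulus at least $2^k\theta$. The split on $V_k$ thus beats all bits outside gadget $j$, and the bits $W$ have gain zero. So the branch splits on $X$ or on one of $V_1,\dots,V_5$.

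(c) Once $V_1,\dots,V_5$ are fixed, every bit has gain at most $(4a\theta)^2$. By (5), the branch splits on $X$ until a single cell remains.

(d) The branch then splits on $W_1,W_2,\dots$ in order, each with gain $(4a\theta)^2$, until depth $D$. It reaches $W_1$ because $D\ge|\mathcal C|+7$. The number of these splits depends only on $x,U,V_1,\dots,V_5$.

On each leaf, the mean residual is $(1-\eta)^tm'$ plus $a$ times those terms of $G_j$ whose bits are all fixed. Subtracting $\eta$ times this mean proves (7) for the next round. Each round touches at most $2^D$ gadgets.

**Step 4: Late rounds.** Let $T_0$ be the first round with $(1-\eta)^{T_0}\|m'\|_\infty<a\theta/2$. For fixed $\theta$, it grows at most logarithmically in $p$. Let $t\ge T_0$.

At the root, splits on $X$ have gain below $(a\theta/2)^2$. So the root splits on the bit $U$ of the first untouched gadget $j$.

The next four splits are on $V_1,V_2,V_3,V_4$, in this order. Indeed, at these nodes $\Gamma_l$ contributes to no split on $X$, because each term of (4) contains $V_4$ or $V_5$. It contributes to no split on a bit either, because $h_l$ and $s_l^\pm$ are centered and $\omega_j$ contains both $V_4$ and $V_5$.

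The sixth split is on $V_5$. Its contrast has modulus at least $a(K-32\theta)$, while contrasts on $X$ have modulus at most $a(\|h_l\|_\infty+\theta)$. By Lemma A.1, the tree then follows $\tau_l^{\sigma_j}$.

Each late round thus touches exactly one gadget. For large $p$, untouched gadgets remain up to round $\kappa Lp^2$.

We compute $\tilde v_{S\cup N}$ for the part $\Gamma_l$ of this tree. It is the average, over the bits outside $N$, of

$$
\omega_j\big(K+\tilde v_S(s_l^{\sigma_j};\tau_l^{\sigma_j})\big)+\sigma_j\,\tilde v_S(h_l;\tau_l^{\sigma_j})
=\tfrac12w_{l,S}+\alpha_1\sigma_j+\alpha_2\omega_j+\alpha_3\sigma_j\omega_j. \tag{8}
$$

The equality follows from (3). The coefficients $\alpha_i$ are bounded and depend only on $l$, $S$ and $x$. By (F1), the other fitted terms of $G_j$ contribute $O(\theta)$.

**Step 5: Summation.** Put $T_*=Lp^2$ and let $T_*\le T\le\kappa T_*$. By (F1), we may treat the multiples of $m'$ and the gadget terms separately.

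Let $T_1\geq 1$ be minimal with $(1-\eta)^{T_1}\le\varepsilon_1$. For large $p$, the trees in rounds $t<T_1$ begin with the shape $\tau_0$, since its gains exceed $(a\theta)^2$. By (F1) and (F2), the multiples of $m'$ contribute $\tilde v_S(m';\tau_0)+O(\varepsilon_1)$ in total.

The gadget terms of the rounds before $T_0$ contribute $O(aT_0)$. The gadgets used afterwards differ from $\{1,\dots,T\}$ in $O(T_0)$ indices. Multiply (8) by $\eta a$ and sum over $j\le T$. Using (6) and $\eta ap^2/2=1+O(\varepsilon_1)$, we obtain

$$
\tilde v^T_{S\cup N}=\tilde v_S(m';\tau_0)+\sum_{l=1}^Lw_{l,S}+O\big(\varepsilon_1+\theta+p^{-1/2}+aT_0\big),
$$

uniformly in $x$, $z$ and $N$. The error can be made smaller than $\varepsilon/2$.

For coupled $S$, the main term equals $g_S$ on $(-\infty,M)^S$. For decoupled $S$, it is the PD function of $m'$, which is within $\varepsilon/2$ of $g_S$ everywhere. Taking all features gives the bound on $F^T$. This proves statement 2.

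For statement 3, note that there are finitely many cells, bit patterns and sequences of $\kappa T_*$ shapes. For each sequence, the gains, the leaf values and (2) depend continuously on the probabilities and mean responses of the pairs of a cell and a bit pattern. Their empirical versions converge almost surely. For large $n$, every empirical maximizer is therefore a population maximizer, and the strict inequalities persist. $\square$

### A.4 Proof of Theorem 3.2

**Step 1: One layer.** Fix a swap of depth at most $3d$, with $h$ and $w_S$ as in (3). For $k\in[D-1]$, let $\tau_k$ be a shape on $\mathbb R^d$ with all leaves at depth $D-1-k$. Choose $\tau_1$ to contain $\pi^+$ and $\tau_2$ to contain $\pi^-$. Put $h_1=h$, $h_2=-h$ and $h_k=0$ for $k\ge3$. Take $s_k$ from Lemma A.1 for $\tau_k$ and $\beta=1+\|h\|_\infty$. With $t_k=4^{D-k}$, define the profiles

$$
\gamma_k^\pm=\pm(t_k+s_k)+h_k .
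$$

They satisfy $\mathbb E[\gamma_k^\pm(X)]=\pm t_k$. By (3),

$$
\sum_{k,\pm}\gamma_k^\pm=0,\qquad \sum_{k,\pm}\tilde v_S(\gamma_k^\pm;\tau_k)=2w_S. \tag{9}
$$

A *gadget* now has a center $z_0$ and $D-1$ consecutive half-open intervals of length $\delta$ on each side, called its *pieces*. It equals $\gamma_k^+(x)$ on the $k$-th piece to the left of $z_0$, equals $\gamma_k^-(x)$ on the $k$-th piece to the right, and vanishes elsewhere. By (9), its integral over $z$ is zero for every $x$.

Its *intended tree* first splits at $z_0$. On each side it then splits off the pieces one at a time, moving outwards, and continues on the $k$-th piece with $\tau_k$. All leaves have depth $D$.

Put $b=16^D$. A *layer* is a positive multiple of a sum of such gadgets, with the same profiles and the same $\delta$, supported in $[\rho,1-\rho]$ for some $\rho>0$, and with centers at least $b\delta$ apart.

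*Claim. Given the swap and $\rho$, the following holds for all sufficiently small $\delta$. If the residual is a nonzero layer, the greedy tree is the intended tree of one of its gadgets, and it removes exactly that gadget.*

We may take the multiple to be one. Let $\Phi(z)=\int_0^z\mathbb E[r(X,y)]\,dy$ and $\bar t=\sum_kt_k$. Then $0\le\Phi\le\delta\bar t$, and $\Phi$ vanishes outside the gadgets. On a node $\mathbb R^d\times[0,\beta)$, the gain of the threshold $z$, multiplied by $\beta$, is

$$
\frac{\Phi(z)^2}{z}+\frac{(\Phi(\beta)-\Phi(z))^2}{\beta-z}-\frac{\Phi(\beta)^2}{\beta}. \tag{10}
$$

This is convex on every interval on which $\Phi$ is affine. As in Fayyad and Irani (1992), it therefore suffices to compare the endpoints of the pieces.

At the root, (10) equals $\Phi(z)^2/(z(1-z))$. The value of $\Phi$ is $\delta\bar t$ at a center and less than $\delta\bar t/4$ at the other endpoints of the same gadget. The denominator varies by a factor $1+O(\delta)$ across a gadget. So every maximizer is a center $z_0$. Splits on $X$ have gain zero.

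Next let $\beta=z_0-(k-1)\delta$. Up to $O(\delta^2)$, the value of (10) is

* $\delta t_k^2$ at $z=\beta-\delta$;
* at most $\delta(4t_k/3)^2/2=\frac89\delta t_k^2$ at the further endpoints of the same gadget;
* at most $\delta\bar t^{\,2}/(b-2D)\le\delta$ at the endpoints of other gadgets.

On this node the conditional mean of the residual given $X$ is $O(\delta)$, so splits on $X$ have gain $O(\delta^2)$. Since $t_k\ge4$, the $k$-th piece is split off. The right-hand side is symmetric.

On a piece, the residual does not depend on $z$, and Lemma A.1 yields the shape $\tau_k$. The chosen gadget is constant on each leaf, and all other gadgets have mean zero there. This proves the claim.

**Step 2: Stacking layers.** We choose layers $\ell=1,2,\dots$ successively, possibly for different swaps. Put $\delta_0=1$.

Before choosing layer $\ell+1$, pick a small $\rho_\ell>0$ and let $N_\ell$ be the open $\rho_\ell$-neighborhood of $\delta_\ell\mathbb Z$. Then pick $\delta_{\ell+1}$, small enough for the claim, such that $\delta_\ell/(b\delta_{\ell+1})$ is an integer. Cut $[0,1)$ into *slots* of length $b\delta_{\ell+1}$. Layer $\ell+1$ has gadgets centered in some of the slots that are disjoint from $N_\ell$. The endpoints of its pieces lie in $\delta_{\ell+1}\mathbb Z$.

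Let $I_\ell(x,z)$ be the integral of layer $\ell$ over $[0,z]$. It vanishes outside the gadgets of that layer. For given profiles and multiple, it tends to zero uniformly as $\delta_\ell\to0$.

Fix $\ell\ge1$. Consider any nonempty subfamily of a layer $i\le\ell$, and any inner node of a greedy tree for it. There are finitely many such cases. In each, the thresholds for $Z$ outside $N_\ell$ form a compact set in the interior of the node's range, and this set contains no maximizer. Hence there is $\zeta_\ell>0$ with the following property: these thresholds remain non-maximal when we add any bounded function whose integral over $[0,z]$ is bounded by $\zeta_\ell$ in modulus and vanishes for $z\in\delta_i\mathbb Z$. We make the later piece lengths so small that

$$
\sum_{\ell'>\ell}\|I_{\ell'}\|_\infty\le\zeta_\ell\qquad\text{for all }\ell\ge1. \tag{11}
$$

Suppose that the sum of all layers converges uniformly, as we ensure below. Let $f$ be $m$ plus this sum. We show that boosting removes the layers in order, one gadget per round.

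Suppose that the residual consists of a nonempty subfamily of layer $i$ and all later layers. The later layers integrate to zero between any two points of $\delta_i\mathbb Z$, for every $x$. They therefore change neither the leaf values of an intended tree nor the gains of splits on $X$.

Consider a threshold $z$. If $z\in N_\ell$ for all $\ell\ge i$, then all later $I_{\ell'}(\cdot,z)$ vanish and its gain is unchanged. This covers $\delta_i\mathbb Z$, and hence all the original maximizers. Otherwise, let $\ell\ge i$ be the first index with $z\notin N_\ell$. Layers $i+1,\dots,\ell$ do not affect the gain at $z$, and by (11) the remaining layers leave it non-maximal. The maximizing splits are thus exactly those of Step 1.

**Step 3: A block of layers imitates a swap.** Fix a swap and a large integer $n$. We use $n$ consecutive layers for this swap, each with multiple $a=b/(2n)$. Constants in $O(\cdot)$ may depend on the swap and on $D$.

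Imagine first that every slot carries a gadget. In each layer, label $z$ by the piece $(k,\pm)$ that contains it, or leave it unlabeled. The labels of one layer and all earlier ones are constant on the slots of the next. So for uniform $z$ the labels are independent across layers, and each $(k,\pm)$ has probability $1/b$. Let $W_i(z)$ be the vector of label counts in the first $i$ layers of the block, with $i/b$ subtracted from each entry.

We place a gadget in a slot of the $i$-th layer exactly when three conditions hold:

* the slot lies in an occupied slot of the previous layer of the block, if $i>1$;
* $\|W_{i-1}\|_\infty\le n^{2/3}$ on the slot;
* the slot avoids the neighborhood required in Step 2.

Choose the neighborhoods and piece lengths so that the last condition excludes total length at most $n^{-2}$ per layer. Let $\Omega$ be the set of $z$ that lie in occupied slots in all $n$ layers. Kolmogorov's maximal inequality gives

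$$
\mathbb P(Z\notin\Omega)\le2Dn^{-1/3}+n^{-1}.
$$

At any round, the gadgets of the block fitted so far sum at $z$ to $a$ times the sum of the profiles given by its first $i$ labels. Here $i$ depends on $z$ and satisfies $\|W_i(z)\|_\infty\le n^{2/3}+1$. By the first identity in (9), this sum equals $a\langle W_i(z),\gamma(x)\rangle$, where $\gamma$ is the vector of profiles. It is therefore $O(n^{-1/3})$ uniformly.

We turn to the explanations. In an intended tree, all splits on $Z$ precede those on $X$. A gadget thus adds $a\,\tilde v_S(\gamma_k^\pm;\tau_k)$ to $\tilde v_{S\cup\{Z\}}$ on its piece $(k,\pm)$, and nothing outside its pieces. By (9), it adds $2a\delta w_S$ to $\tilde v_S$. Summing over the block, the increments are

$$
\Delta\tilde v_S=w_S+O(n^{-1/3}),\qquad
\Delta\tilde v_{S\cup\{Z\}}=w_S+O(n^{-1/3})\quad\text{for }z\in\Omega, \tag{12}
$$

uniformly in $x$. The first increment is an exact multiple of $w_S$, with a factor that does not depend on $S$.

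**Step 4: Concatenation.** List all pairs consisting of an integer $M$ and a family $(g_S)$ of step functions with rational values and thresholds, indexed by the coupled sets. Let each pair occur infinitely often. We treat one pair per *stage*.

At the start of a stage, the functions $\tilde v_S$, $S\subseteq[d]$, are those of the initial ensemble plus finitely many swaps. Theorem 2.2(2) supplies further swaps that turn them into the listed $g_S$ on $(-\infty,M)^S$. Append one block for each of these swaps, using a zero swap if none is needed.

For the $j$-th block overall, choose $n$ so large that its partial sums, the errors in (12) and $\mathbb P(Z\notin\Omega)$ are all at most $\varepsilon2^{-j}$.

The series of layers then converges uniformly, $|f-m|\le\varepsilon$, and $F^T\to f$ uniformly. Every gadget integrates to zero over $z$, so the PD functions $v_S$ with $S\subseteq[d]$ never change. This proves statement 1.

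The errors at the ends of the stages tend to zero. Rational step functions approximate continuous functions uniformly on cubes. This proves statement 2, with subsequences that consist of ends of stages.

By the Borel–Cantelli lemma, almost every $z$ lies in $\Omega$ for all but finitely many blocks. For such $z$, (12) shows that each difference $\tilde v^T_{S\cup\{Z\}}-\tilde v^T_S$ converges along the ends of the stages, uniformly in $x$. If these differences were zero, $Z$ would be a null player. By linearity, $\tilde\phi_k^T(x,z)$ is therefore the Shapley value of $k$ in the $d$-player game $S\mapsto\tilde v_S^T(x_S)$, plus a term that converges along the ends of the stages.

In this Shapley value every set $S$ has a nonzero coefficient. The values of the decoupled sets do not depend on $T$. A coupled set exists because the features are not mutually independent, and by statement 2 the values of the coupled sets have every vector as a limit point. Hence $\tilde\phi_k^T(x,z)$ has every real number as a limit point. This proves statement 3. $\square$
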